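# Adaptive Regret for Bandits Made Simple: A Uniform Second Query Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has small strongly adaptive regret if, on every time interval $I$, it does nearly as well as the best arm for that interval. Lu et al. (ICLR 2024) proved that in an adversarial bandit with $n$ arms and $T$ rounds, two queries per round give expected regret $O(\sqrt{n|I|\log n}\,\log^{1.5}T)$ on every interval. Their proof uses a family of EXP3 learners, a meta-learner, a tailored query distribution and a geometric covering of time. We give a half-page, self-contained proof that uses none of these. Our algorithm queries a uniformly random arm and updates only that arm's weights, according to how its loss compares with the loss of the arm played. The resulting bound is the sharper $5\sqrt{n|I|\ln T}$. A short additional argument gives the same order of regret on all intervals at once, in expectation and with high probability, against an adaptive adversary.

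## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly plays one of $n$ arms and pays a loss set by an adversary. Ordinary regret compares the learner with one arm over the whole horizon, which says little when the best arm changes. Adaptive regret (Hazan and Seshadhri, 2009) makes the comparison on every interval of time. Its strong form (Daniely et al., 2015) requires the bound to scale with the length of the interval.

Daniely et al. (2015) showed that this is out of reach for a learner who sees only the loss of the arm played. Lu et al. (2024) then showed that seeing one more loss per round is enough for regret $\widetilde O(\sqrt{n|I|})$. Their algorithm, StABL, runs an EXP3 learner at each time scale and combines these with a meta-learner. The extra query is drawn from a distribution designed to control the variance at both levels. The two levels are analyzed separately on dyadic intervals, and the bounds are then added along a dyadic cover. It is natural to ask:

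> *How much of this construction is needed to prove that two queries suffice?*

We show that one table of weights and a uniformly random query are enough. The total weight grows only linearly in expectation, while regret against an arm makes that arm's weight grow exponentially. Comparing these two growth rates proves the theorem.

### 1.1 Our Results

The main theorem of Lu et al. (2024, Theorem 1) provides a two-query algorithm with expected adaptive regret $O(\sqrt{n|I|\log n}\,\log^{1.5}T)$. We prove this guarantee in the same model, with the smaller bound $5\sqrt{n|I|\ln T}$ (Theorem 1). Replacing the algorithm is part of the simplification, and we make no new claim about StABL itself. The only tools in the proof are Jensen's inequality and $\ln(1+z)\ge z-z^2$. The bound also answers the question of Lu et al. of whether the factor $\log^{1.5}T$ can be reduced.

Like the proof of Lu et al., Theorem 1 bounds the expected regret for each interval and arm. The phrase "expected adaptive regret" can also be read with the maximum over intervals and arms inside the expectation. Theorem 2 proves this stronger statement for the same algorithm, with constant $13$ in place of $5$.

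**Table 1:** Regret on an interval $I$ with two queries per round, up to constant factors.

| Algorithm | Regret bound | Guarantee | Structure |
|---|---|---|---|
| StABL (Lu et al., 2024) | $\sqrt{n\lvert I\rvert\log n}\,\log^{1.5}T$ | expectation | base learners and a meta-learner |
| Braverman et al. (2026) | $\sqrt{n\lvert I\rvert}\,\mathrm{polylog}\,T$ | high probability | pools of arms and recursive boosting |
| **This paper** (Theorems 1 and 2) | $\sqrt{n\lvert I\rvert\log T}$ | both | one table of weights |

### 1.2 Related Work

**Adaptive Regret with Two Queries.** After Lu et al. (2024), the closest result is that of Braverman et al. (2026). They obtain interval regret $\sqrt{n|I|}\,\mathrm{polylog}\,T$ with polylogarithmic memory, and they too explore uniformly with the second query. To save memory, their algorithm samples arms into pools, evicts them, and boosts through logarithmically many layers. We do not attempt such a memory bound.

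**Bandits with Additional Observations.** Avner et al. (2012) separated the arm observed from the arm played. Seldin et al. (2014) studied learners that see several losses per round, and their lower bound shows that regret $\Omega(\sqrt{nT})$ is unavoidable with two. Our feedback signal, the loss difference between the played arm and a uniformly drawn second arm, is due to Thune and Seldin (2018). They used it with exponential weights to make static regret scale with the range of the losses.

**Multiplicative Updates with Several Learning Rates.** The update $w\mapsto(1+\eta r)w$ is the Prod rule of Cesa-Bianchi et al. (2007). Playing in proportion to rate times weight, so that the instantaneous regrets cancel in the total weight, is the idea behind ML-Prod (Gaillard et al., 2014) and has its roots in Blum and Mansour (2007). The meta-learners of Daniely et al. (2015) and Lu et al. (2024) use the same cancellation. Koolen and van Erven (2015) place weights on pairs of an expert and a rate, as we do. Keeping weights away from zero by adding a small amount to them is the idea of Fixed Share (Herbster and Warmuth, 1998).

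Each ingredient of our algorithm is therefore known. Our contribution is to combine them directly on the arms. The cancellation then holds in expectation for the raw difference of the two observed losses, and no base learner, loss estimator or covering argument is needed.

## 2 Settings and Preliminaries

There are $n\ge2$ arms and $T\ge2$ rounds. In round $t$ the adversary fixes a loss vector $\ell_t$, and the learner plays an arm $x_t\in[n]$. For an arm $i$ and an interval $I=[j,s]\subseteq[T]$, write

$$
r_t(i)=\ell_t(x_t)-\ell_t(i),\qquad R_I(i)=\sum_{t\in I}r_t(i).
$$

The strongly adaptive regret at length $m$ is

$$
\text{SA-regret}(m)=\max_{|I|=m}\ \max_{i\in[n]}R_I(i).
$$

**Assumption 1.** Each $\ell_t$ lies in $[0,1]^n$. It may depend on all earlier rounds, but not on the learner's random draws in round $t$.

In particular $|r_t(i)|\le1$. Loss sequences fixed in advance are a special case.

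### 2.1 The Query Model

We use the model of Lu et al. (2024). Together with $x_t$, and before seeing any entry of $\ell_t$, the learner names a second arm $y_t$. It then observes $\ell_t(x_t)$ and $\ell_t(y_t)$, and pays only $\ell_t(x_t)$. Thus it knows $r_t(y_t)$ at the end of the round.

### 2.2 The Prod Inequality

We use the following inequality from Cesa-Bianchi et al. (2007):

$$
\ln(1+z)\ge z-z^2\qquad\text{for } z\ge-\tfrac12. \tag{1}
$$

It holds because the left side minus the right side vanishes at $0$ and has derivative $z(1+2z)/(1+z)$, which has the sign of $z$ for $z>-\frac12$.

## 3 Adaptive Regret in Multi-Armed Bandits

Algorithm 1 keeps one weight for each pair of an arm and a learning rate.

---

**Algorithm 1: Pairwise Prod**

1. Let $K=\lceil\log_2T\rceil$ and $H=\{2^{-1},2^{-2},\dots,2^{-K}\}$. Set $w_1(i,\eta)=1$ for all $i\in[n]$ and $\eta\in H$.
2. **For** $t=1,\dots,T$:
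   - Let $p_t(i)=\frac1{Z_t}\sum_{\eta\in H}\eta\,w_t(i,\eta)$, where $Z_t$ normalizes $p_t$ to a distribution.
   - Play $x_t\sim p_t$. Independently, query a uniformly random arm $y_t\in[n]$.
   - For each $\eta\in H$, set
   $$w_{t+1}(y_t,\eta)=\bigl(1+\eta\,r_t(y_t)\bigr)\,w_t(y_t,\eta)+1.$$
   - Leave the weights of all other arms unchanged.

---

**Theorem 1** (Adaptive regret with two queries). *Under Assumption 1, Algorithm 1 uses two queries per round and satisfies, for every interval $I\subseteq[T]$ and every arm $i$,*

$$
\mathbb E\,R_I(i)\le5\sqrt{n|I|\ln T}.
$$

*In particular, its expected regret on every interval $I$ is $O(\sqrt{n|I|\log n}\,\log^{1.5}T)$.*

One can think of $w_t(i,\eta)$ as the wealth of a gambler who stakes a fraction $\eta$ of it on arm $i$ beating the learner. The bet is settled only if arm $i$ is queried. The learner plays each arm in proportion to the total stake on it, so the gamblers as a group win nothing on average. The added $1$ keeps every weight at least $1$, so each gambler enters every interval with money to bet. This removes the need for restarts.

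The algorithm stores $nK$ weights. If the sums $\sum_\eta\eta\,w_t(i,\eta)$ are also stored, a round takes $O(n+\log T)$ arithmetic operations.

### 3.1 Proof of Theorem 1

We compute the expected total weight, bound a single weight from below, and choose a rate.

**Step 1: The total weight grows linearly.** Let $W_t=\sum_{i,\eta}w_t(i,\eta)$. By the update rule and the definition of $p_t$,

$$
W_{t+1}-W_t=K+Z_t\,p_t(y_t)\,r_t(y_t).
$$

Given the earlier rounds and $\ell_t$, the last term has expectation

$$
\frac{Z_t}{n}\sum_{x,y\in[n]}p_t(x)\,p_t(y)\bigl(\ell_t(x)-\ell_t(y)\bigr)=0,
$$

since exchanging $x$ and $y$ negates the summand. As $W_1=Kn$, we get

$$
\mathbb E\,W_{t+1}=K(n+t). \tag{2}
$$

**Step 2: Regret makes one weight grow.** Fix $I=[j,s]$, an arm $i$ and a rate $\eta\in H$. Drop the $+1$ from the update and apply (1), using $|\eta r_t(i)|\le\eta\le\frac12$. This gives

$$
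\ln w_{t+1}(i,\eta)-\ln w_t(i,\eta)\ \ge\ \mathbf 1\{y_t=i\}\,\bigl(\eta\,r_t(i)-\eta^2\bigr).
$$

The event $y_t=i$ has probability $1/n$ and is independent of $r_t(i)$. Take expectations, sum over $t\in I$, and use $w_j(i,\eta)\ge1$. With Jensen's inequality, we obtain

$$
\frac{\eta\,\mathbb E R_I(i)-\eta^2|I|}{n}\ \le\ \mathbb E\ln w_{s+1}(i,\eta)\ \le\ \ln\mathbb E\,W_{s+1}. \tag{3}
$$

**Step 3: Choosing the rate.** Let $\gamma=\sqrt{n\ln T/|I|}$, so that the claimed bound is $5\gamma|I|$. If $\gamma>\frac12$, it follows from $R_I(i)\le|I|$.

Otherwise $n\le T$, so (2) gives $\mathbb E W_{s+1}\le2KT\le T^3$. Also $2^{-K}\le1/T\le\gamma\le\frac12$, so $H$ contains a rate $\eta\in[\gamma,2\gamma]$. For this rate, (3) gives

$$
\mathbb E R_I(i)\ \le\ \eta|I|+\frac{3n\ln T}{\eta}\ \le\ 2\gamma|I|+3\gamma|I|\ =\ 5\sqrt{n|I|\ln T}.\qquad\blacksquare
$$

## 4 Adaptive Regret on All Intervals at Once

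Theorem 1 fixes the interval and the arm before taking the expectation. To choose them in hindsight, we repeat Step 2 with $1/w$ in place of $\ln w$. This bounds an exponential moment of the regret, which can be summed over all intervals and arms. Exponential moments are the usual route to high-probability bandit bounds, as in Auer et al. (2002).

**Theorem 2.** *Under Assumption 1, run Algorithm 1 and let*

$$
\rho=\max_{I,\,i}\ \frac{R_I(i)}{\sqrt{n|I|\ln T}},
$$

*where the maximum is over all intervals and arms. Then $\mathbb E\rho\le13$, and $\Pr[\rho>13+2c]\le T^{-c}$ for every $c>0$. In particular, for every $m\in[T]$,*

$$
\mathbb E\bigl[\text{SA-regret}(m)\bigr]\le13\sqrt{nm\ln T}.
$$

The proof is in Appendix A.

## 5 Conclusions

The two-query theorem of Lu et al. (2024) follows from one identity for the total weight and one inequality for a single weight. The argument also lowers the regret to $O(\sqrt{n|I|\log T})$. We leave two questions open.

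**Small memory:** Algorithm 1 stores $O(n\log T)$ numbers. Is there a comparably short proof of the polylogarithmic-memory guarantee of Braverman et al. (2026)?

**Convex losses:** Lu et al. also treat bandit convex optimization, which we do not address. Our algorithm keeps weights for every arm, so it does not directly give an efficient method on a convex domain. Can a single-layer argument of this kind be made to work there?

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
- O. Avner, S. Mannor and O. Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012. arXiv:1205.2874.
- A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.
- V. Braverman, S. Garg, C. Wang, D. P. Woodruff and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
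- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015. arXiv:1502.07073.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.
- W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. P. Woodruff and E. Hazan. Adaptive regret for bandits made possible: Two queries suffice. *ICLR*, 2024. arXiv:2401.09278.
- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
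- T. S. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018. arXiv:1807.00636.

## Appendix A: Proof of Theorem 2

Call an interval $I$ *long* if $\gamma=\sqrt{n\ln T/|I|}\le\frac12$. On every other interval, $R_I(i)\le|I|\le2\sqrt{n|I|\ln T}$. We may therefore assume that a long interval exists. As in Section 3.1, this gives $n\le T$ and $\mathbb E W_{s+1}\le T^3$ for all $s\le T$.

**Step 1: One interval and one arm.** Fix a long interval $I=[j,s]$, an arm $i$ and a rate $\eta\in H\cap[\gamma,2\gamma]$. Write

$$
w_t=w_t(i,\eta),\qquad d_t=\frac{\eta\,r_t(i)-2\eta^2}{n},\qquad D_{I,i}=\sum_{t\in I}d_t.
$$

Let $\mathbb E_{y_t}$ denote expectation given the earlier rounds, $\ell_t$ and $x_t$. These determine $w_t$ and $d_j,\dots,d_t$. For $z\ge-\frac12$ we have $\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+2z^2$. Hence

$$
\mathbb E_{y_t}\Bigl[\frac{w_t}{w_{t+1}}\Bigr]\ \le\ 1-\frac1n+\frac1n\cdot\frac1{1+\eta\,r_t(i)}\ \le\ 1-d_t\ \le\ e^{-d_t}.
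$$

Applying this for $t=s,s-1,\dots,j$ gives $\mathbb E[e^{D_{I,i}}/w_{s+1}]\le\mathbb E[1/w_j]\le1$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\,e^{D_{I,i}/2}\ \le\ \sqrt{\mathbb E\bigl[e^{D_{I,i}}/w_{s+1}\bigr]\cdot\mathbb E\,w_{s+1}}\ \le\ T^{3/2}. \tag{4}
$$

**Step 2: All intervals and arms.** Let $S=1+\sum_{I,i}e^{D_{I,i}/2}$, where the sum is over long intervals and all arms. The sum has at most $nT(T+1)/2<T^3$ terms, so (4) gives $\mathbb E S\le T^{9/2}$.

We have $D_{I,i}\le2\ln S$ and $\ln S\ge0$. So for every long interval $I$ and every arm $i$,

$$
R_I(i)=2\eta|I|+\frac{nD_{I,i}}{\eta}\ \le\ 4\gamma|I|+\frac{2n\ln S}{\gamma}=\Bigl(4+\frac{2\ln S}{\ln T}\Bigr)\sqrt{n|I|\ln T}.
$$

Together with the bound for the other intervals, this shows that $\rho\le4+2\ln S/\ln T$ for every outcome. Jensen's inequality gives $\mathbb E\rho\le4+9=13$, and Markov's inequality gives

$$
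\Pr[\rho>13+2c]\ \le\ \Pr\bigl[S>T^{9/2+c}\bigr]\ \le\ T^{-c}.\qquad\blacksquare
$$
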